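# Minimising a Single Homomorphism Density Is Undecidable at Every Rational Edge Density in (1/2, 1)

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of minimising the homomorphism density of a graph $H$ over graphons of edge density $p$. For every fixed rational $p\in(1/2,1)$, we prove that no algorithm decides, given $H$, whether one explicit step graphon is a minimiser. When $p=1-1/k$ with $k\ge3$, this graphon is the balanced complete $k$-partite graphon. The result holds even for connected series-parallel graphs $H$ of arbitrarily large girth. From a Turing machine, we construct such a graph for which the candidate is the unique minimiser if the machine runs forever, and is not even a local minimiser if it halts. Consequently, at each of these densities, no computable function bounds the number of steps needed to beat the candidate, and no sound system of finite checkable certificates proves all true instances of its optimality. The reduction starts from the theorem $\mathsf{MIP}^*=\mathsf{RE}$.

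## 1 Introduction

Computer search has become a practical source of conjectures in extremal graph theory. Kim et al. (2026) recently trained neural networks to find candidate solutions of the problem

$$
\textbf{(P1)}\qquad \operatorname{opt}(H,p):=\min_{W:\;t(K_2,W)=p}t(H,W),
$$

where $W$ ranges over graphons. This is the asymptotic Erdős–Rademacher problem: how few copies of $H$ can a large graph of edge density $p$ contain? It is solved for cliques (Razborov, 2008; Reiher, 2016), and it is open for most graphs.

At $p=1-1/k$, the natural candidate is the balanced complete $k$-partite graphon $W_k$. The experiments of Kim et al. (2026) return $W_k$ for cliques and odd cycles, but they find a better graphon, of a geometric kind, for a graph on six vertices. Optimality of $W_k$ has since been proved for several infinite families (Im et al., 2026; Kim, 2026). Two questions arise. For which graphs $H$ is $W_k$ optimal? And can numerical search, combined with lower-bound certificates such as flag algebras (Razborov, 2007), settle every instance, at least in principle?

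We show that the first question has no algorithmic answer and that the answer to the second is no. The same holds at every rational density $p\in(1/2,1)$. Put $k=\lfloor 1/(1-p)\rfloor$ and split $[0,1]$ into $k$ equal intervals. Let $W^*$ equal $1$ between different intervals and $1-k(1-p)$ inside each interval. Then $W^*$ has edge density $p$, and $W^*=W_k$ when $p=1-1/k$. We call a graph *series-parallel* if it has no $K_4$ minor.

**Theorem 1.1.** *Fix a rational $p\in(1/2,1)$. There is an algorithm that, given a Turing machine $\mathcal M$ and an integer $g$, outputs a connected $3$-chromatic series-parallel graph $H$ of girth at least $g$ with the following properties.*

1. *If $\mathcal M$ does not halt on the empty input, then $W^*$ is the unique minimiser of* **(P1)**, *up to relabelling.*
2. *If $\mathcal M$ halts, then there are step graphons $W$ of edge density $p$, arbitrarily close to $W^*$ in $L^\infty$, with $t(H,W)<t(H,W^*)$.*

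For example, take $p=2/3$ and let $P_H(3)$ be the number of proper $3$-colourings of $H$. It is undecidable whether every graphon of edge density $2/3$ satisfies $t(H,W)\ge P_H(3)/3^{v(H)}$.

**Corollary 1.2.** *Fix a rational $p\in(1/2,1)$ and an integer $g$, and let $H$ range over connected series-parallel graphs of girth at least $g$.*

1. *Deciding whether $W^*$ is optimal for $H$ is $\Pi^0_1$-complete. So is deciding, given $H$ and a rational $c$, whether $\operatorname{opt}(H,p)\ge c$.*
2. *There is no computable $f$ such that $W^*$, whenever it is not optimal, is beaten by a step graphon with at most $f(v(H))$ steps. Nor is there a computable $f$ such that it is then beaten by a margin of at least $1/f(v(H))$.*
3. *For every sound system of finite, algorithmically checkable certificates, there is an $H$ for which $W^*$ is optimal but has no certificate of optimality. This applies to exact rational flag-algebra certificates and, if ZFC is consistent, to proofs in ZFC.*

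Hatami and Norin (2011) proved undecidability for signed linear combinations of homomorphism densities. Three obstacles separate their setting from **(P1)**.

First, a single density has no negative coefficients, so constraints cannot be imposed by adding arbitrary squares. We obtain signs from the negative eigenvalues of the graphon. A union of long *cycles* fixes the spectrum, and *theta graphs* turn the eigenfunctions into equal blocks.

Second, the minimum can be computed to any accuracy, so the threshold must be met exactly. We make the objective flat to high order along one direction at $W^*$, which leaves room for small perturbations.

Third, these perturbations must carry the computation. We use *necklaces*, which are cycles with long paths parallel to their edges. Their leading term is a trace polynomial that encodes a nonlocal game of Ji et al. (2020), whose theorem is our only deep input.

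The construction is described in §3 and assembled in §4. Related work and the proofs of the lemmas are in the appendices.

## 2 Background

For a bounded symmetric kernel $U$ on $[0,1]^2$, write
$$t(H,U)=\int\prod_{ij\in E(H)}U(x_i,x_j)\,dx.$$
A *graphon* is such a kernel with values in $[0,1]$; see Lovász (2012). We identify kernels with integral operators on real $L^2[0,1]$. Thus $U^\ell$ is an operator power, while $U\circ U'$ and $U^{\circ n}$ are pointwise products and powers. The symbol $1$ denotes the constant function or the constant kernel.

Throughout, $p\in(1/2,1)$ is rational, $W$ has edge density $p$, and
$$
k=\Big\lfloor\frac1{1-p}\Big\rfloor,\qquad r=k-1,\qquad \mu=-\frac{1-p}{p},\qquad \theta=\sqrt{|\mu|}.
$$
These satisfy $r\ge1$, $\theta<1$ and $r|\mu|\le1<k|\mu|$.

For a partition $X=(X_1,\dots,X_k)$ of $[0,1]$, let $J_X(x,y)$ equal $r$ if $x,y$ lie in the same part and $-1$ otherwise. Let $J$ be this kernel for the equal intervals $I_1,\dots,I_k$. Then $J$ is an orthogonal projection of rank $r$, and $W^*=p(1+\mu J)$.

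**Combinations of graphs.** A $3$-colourable graph $H$ on $n$ vertices is a subgraph of $K_{n,n,n}$. Three applications of Jensen's inequality and the bound of Goodman (1959) give
$$
t(H,W)\ge t(K_3,W)^{n^3}\ge\big(p(2p-1)\big)^{n^3}.\tag{1}
$$
This also holds for graphons of density at least $p$ on any probability space. All our graphs will be $3$-colourable, so we may define
$$
\Phi_H(W)=\log t(H,W/p),\qquad h_H(x)=\log t(H,1+xJ).
$$
The function $\Phi_H$ is bounded. The function $h_H$ is smooth near $\mu$, its derivatives of positive order at $\mu$ are rational, and $h_H(\mu)=\Phi_H(W^*)$.

A *combination* is a formal rational linear combination of graphs, and we extend $\Phi$ and $h$ linearly. It is *positive* if its weights are nonnegative. Since $\Phi$ is additive over disjoint unions, a positive combination represents a graph once its denominators are cleared.

**Spectral coordinates.** Put $T=W/p$, so that $0\le T\le2$ and $\|T\|_2^2\le1/p=1+\theta^2$. The top eigenvalue $\lambda_0$ is at least $\langle1,T1\rangle=1$, and it has a unit eigenfunction $\phi_0$ with $0\le\phi_0\le2$. The squares of all other eigenvalues sum to at most $\theta^2$.

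Let $\lambda_1\le\dots\le\lambda_r\le0$ be the $r$ most negative eigenvalues, padded with zeros if necessary. Take orthonormal eigenfunctions $\phi_i$ for the nonzero ones, and write
$$
T=\sum_{i=0}^r\lambda_i\,\phi_i\otimes\phi_i+R.
$$
At most $k-1$ eigenvalues lie below $-\theta/\sqrt k$. Hence
$$
\operatorname{spec}R\subseteq[x_0,\theta],\qquad\text{where } x_0:=-\theta/\sqrt k>\mu.\tag{2}
$$
For an even integer $L\ge6$, to be fixed in Lemma 3.1, define
$$
\alpha=\|\phi_0-1\|_2,\qquad \nu=\frac1r\sum_{i=1}^r\lambda_i,\qquad \eta=\nu-\mu,
$$
$$
\sigma^2=\sum_{i=1}^r(\lambda_i-\nu)^2,\qquad \rho=\|R\|_{\rm op},\qquad \tau=\operatorname{tr}R^L.
$$
Note that $\rho^L\le\tau\le\rho^{L-2}$.

Let $f$ be the component of $1$ orthogonal to $\phi_0$. Since $\int\phi_0=1-\alpha^2/2\ge0$, we have $\alpha^2/2\le\|f\|_2^2\le\alpha^2$. The identity $\langle1,T1\rangle=1$ reads $\lambda_0-1=\lambda_0\|f\|_2^2-\langle f,Tf\rangle$. Therefore
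$$
\tfrac12(1-\theta)\alpha^2\le\lambda_0-1\le3\alpha^2.\tag{3}
$$

**Close graphons and constants.** For $0<\varepsilon\le|\mu|/4$, call $W$ *$\varepsilon$-close* if $\alpha,\sigma,|\eta|,\rho\le\varepsilon$. A statement holds *for close $W$* if it holds for all $\varepsilon$-close $W$, for some such $\varepsilon$.

This $\varepsilon$, the positive constants $c,C$, and the constants in $O(\cdot)$ may depend on $p$ and on the integers and combinations already chosen. They never depend on $W$. All of them come from explicit inequalities, with no appeal to compactness, so valid rational values can be computed.

For close $W$ and $1\le i\le r$, we have $|\lambda_i|\ge|\mu|/2$, and hence $\|\phi_i\|_\infty\le4/|\mu|$. In particular, $R$ is a bounded kernel. We then define
$$
\Pi=\sum_{i=1}^r\phi_i\otimes\phi_i,\qquad \beta=\|(\Pi+1)\circ(\Pi-r)\|_2,\qquad\delta=\alpha+\beta+\sigma.
$$
Closeness bounds $\beta$ in terms of $p$, but does not require it to be small. This quantity measures how far the eigenfunctions are from describing $k$ equal blocks.

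**Lemma 2.1.** *For every $|\mu|/4$-close $W$, there is a partition $X$ with $|X_j|=1/k+O(\delta)$ for all $j$ and $\|\Pi-J_X\|_2=O(\delta)$. The constants depend only on $p$.*

We fix such a partition for each close $W$. Let $R_+$ equal $R$ on $\bigcup_jX_j\times X_j$ and zero elsewhere, and let $R_-=R-R_+$.

**Nonlocal games.** A *game* consists of disjoint finite question sets $\mathcal X,\mathcal Y$, a finite answer set $\mathcal A$, a rational probability distribution $\pi$ on $\mathcal X\times\mathcal Y$, and a predicate $D(x,y,a,b)\in\{0,1\}$. A *measurement* is a family $(E_a)_{a\in\mathcal A}$ of positive semidefinite matrices that sum to the identity.

**Theorem 2.2** (Ji et al., 2020, §1.2 and §12.2). *From a Turing machine $\mathcal M$, one can compute a game with the following properties.*

1. *If $\mathcal M$ does not halt, then for all $d$, all $d\times d$ measurements $(E_{z,a})_a$ indexed by $z\in\mathcal X\cup\mathcal Y$, and all unit vectors $\psi\in\mathbb C^d\otimes\mathbb C^d$,*
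$$\sum_{x,y,a,b}\pi(x,y)D(x,y,a,b)\,\langle\psi,(E_{x,a}\otimes E_{y,b})\psi\rangle\le\tfrac12.$$
2. *If $\mathcal M$ halts, then for some $d$ there are measurements consisting of real symmetric $d\times d$ projections with*
$$\sum_{x,y,a,b}\pi(x,y)D(x,y,a,b)\operatorname{tr}(E_{x,a}E_{y,b})=d.$$

Ji et al. state the second part as the existence of a perfect projective strategy that is *consistent*, meaning that $(E\otimes I)\psi=(I\otimes E)\psi$ for each of its projections $E$. These projections then commute with the reduced density matrix of $\psi$. Restricting them to an eigenspace with positive eigenvalue, and viewing that space as a real space, gives the form above.

## 3 Pattern graphs that encode computations

This section describes the five parts of the construction. The lemmas are proved in Appendix D.

**Trace polynomial.** We first convert the game into a homogeneous polynomial in two noncommuting variables. Its coefficients must be nonnegative, because they will become multiplicities of graphs.

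**Lemma 3.1.** *From $\mathcal M$ and $g$, one can compute an even $L\ge\max(g,6)$, a rational $\gamma>0$, and rationals $a_s\ge0$ for $s\in\{+,-\}^L$, such that*
$$F(A_+,A_-):=\sum_sa_s\operatorname{tr}(A_{s_1}\cdots A_{s_L})$$
*has the following properties.*

1. *If $\mathcal M$ does not halt, then $F(A_+,A_-)\ge\gamma\operatorname{tr}(A_++A_-)^L$ for all real symmetric Hilbert–Schmidt operators $A_\pm$.*
2. *If $\mathcal M$ halts, then $F(A_+,A_-)\le-\gamma\operatorname{tr}(A_++A_-)^L<0$ for some symmetric matrices on a space $\mathbb R^{d_1}\oplus\mathbb R^{d_2}$, with $A_+$ block diagonal and $A_-$ block off-diagonal.*

Fix this $L$ and put $N=L+2$.

**Necklaces.** Put $\ell_+=L+2$ and $\ell_-=L+1$. For a word $s\in\{+,-\}^L$ and an integer $n$, the *necklace* $G_{s,n}$ is obtained from $C_L$ by adding, for each $i$, $n$ new paths of length $\ell_{s_i}$ between the ends of the $i$th edge. Because $\mu<0$, even paths favour placing their two ends in the same block, and odd paths favour different blocks. The necklace therefore detects the word $s$ in $R_+$ and $R_-$.

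**Lemma 3.2.** *One can compute a positive combination $G$ of necklaces such that, for close $W$,*
$$
\big|\Phi_G(W)-h_G(\nu)-F(R_+,R_-)\big|\le\tfrac\gamma2\tau+O\big(\delta^2+(\rho+|\eta|)\tau\big).
$$

**Theta graphs.** A *theta graph* consists of internally disjoint paths between two vertices. All paths in our theta graphs have length greater than $L$. These graphs compensate for the term $\beta^2$ in the error above.

**Lemma 3.3.** *One can compute a positive combination $\Theta$ of two theta graphs such that, for close $W$,*
$$
\Phi_\Theta(W)\ge h_\Theta(\nu)+\tfrac12\beta^2-O(\alpha^2+\sigma^2+\rho\tau).
$$

**Cycles.** Cycles compensate for $\alpha^2$ and $\sigma^2$, and they exclude all graphons that are not close. They do so while charging only order $\eta^N$ for a common shift of $\lambda_1,\dots,\lambda_r$.

**Lemma 3.4.** *One can compute an even $m>2L+2$ and a combination $\Lambda$ of $C_m,\dots,C_{m+N}$, with all weights strictly positive, such that the following hold.*

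1. *Every $W$ of edge density $p$ satisfies $\Phi_\Lambda(W)-h_\Lambda(\mu)\ge c(\alpha^2+\sigma^2+\eta^N+\rho^m)$.*
2. *$h_\Lambda^{(i)}(\mu)=0$ for $1\le i<N$.*
3. *Given rationals $y_1,\dots,y_{N-1}$, one can compute a combination $\Gamma$ of the same cycles, with weights of either sign, such that $h_\Gamma^{(i)}(\mu)=y_i$ for $1\le i<N$.*

We regard each of these cycles as a theta graph with two paths.

**Joining the components.** Let $H_0$ be a disjoint union of at least two necklaces and theta graphs. In each component, choose an end of one of the long paths as its root. Form $H_K$ by joining one new vertex to every root by a new path of length $K$.

**Lemma 3.5.** *There are computable constants $C,K_0$ and a function $\xi(W)=O(1)$, all independent of $K$, such that $\xi=O(\delta+\rho^{L-2})$ for close $W$, and*
$$
\Phi_{H_K}(W)\ge\Phi_{H_0}(W)-C\xi^2/K
$$
*for every $W$ and every $K\ge K_0$. If $\alpha=0$, then also $\Phi_{H_K}(W)\le\Phi_{H_0}(W)+C\xi^2/K$.*

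## 4 Undecidability results

*Proof of Theorem 1.1.* We first choose the weights so that part 1 holds. The choices use only $\gamma$ and the computable constants above, so they can be made without knowing whether $\mathcal M$ halts.

**The machine does not halt.** By Lemmas 3.1 and 3.2, close $W$ satisfy
$$
\Phi_G(W)\ge h_G(\nu)+\tfrac\gamma2\tau-C_1\big(\alpha^2+\beta^2+\sigma^2+(\rho+|\eta|)\tau\big).
$$
Take an integer $M_1\ge2C_1+2$. By Lemma 3.4(3), choose $\Gamma$ so that $G'=G+M_1\Theta+\Gamma$ satisfies
$$
h_{G'}(\nu)=h_{G'}(\mu)+O(\eta^N).\tag{4}
$$
For fixed $\ell>L$ and close $W$, inequality (3) and Taylor expansion around $\nu$ give
$$\operatorname{tr}T^\ell=1+r\nu^\ell+O(\alpha^2+\sigma^2+\rho\tau).$$
Thus $\Phi_\Gamma(W)=h_\Gamma(\nu)+O(\alpha^2+\sigma^2+\rho\tau)$. Add this to the bounds for $G$ and $M_1\Theta$, and choose $\varepsilon$ small enough to absorb the terms $(\rho+|\eta|)\tau$. Every $\varepsilon$-close $W$ then satisfies
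$$
\Phi_{G'}(W)-\Phi_{G'}(W^*)\ge\tfrac\gamma4\tau+\beta^2-C_2(\alpha^2+\sigma^2+\eta^N).\tag{5}
$$
If $W$ is not $\varepsilon$-close, the left side of (5) is at least $-C_3$ by (1), while Lemma 3.4(1) gives $\Phi_\Lambda(W)-\Phi_\Lambda(W^*)\ge c\varepsilon^m$.

With $c$ as in Lemma 3.4(1), choose an integer $M_2$ such that $M_2c\ge C_2+1$, $M_2c\varepsilon^m\ge C_3+1$, and $G'+M_2\Lambda$ has strictly positive weights on all the cycles. Clear the denominators of $G'+M_2\Lambda$ to obtain a graph $H_0$. Then, for a computable $c'>0$,
$$
\Phi_{H_0}(W)-\Phi_{H_0}(W^*)\ge c'\Delta(W),\qquad
\Delta(W):=\begin{cases}\delta^2+\tau+\eta^N&\text{if $W$ is $\varepsilon$-close},\\1&\text{otherwise.}\end{cases}
$$

In Lemma 3.5 we have $\xi^2=O(\Delta)$ for every $W$. Indeed, $\rho^{2L-4}\le\tau$ handles the graphons that are close in the sense of that lemma, and $\Delta$ is bounded below on the others. At $W^*$, we have $\alpha=\xi=0$, so $\Phi_{H_K}(W^*)=\Phi_{H_0}(W^*)$. For a computable $K$, the graph $H=H_K$ therefore satisfies
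$$
\Phi_H(W)-\Phi_H(W^*)\ge\tfrac12c'\Delta(W).
$$
If $\Delta(W)=0$, then $\phi_0=1$, $\lambda_0=1$, $\lambda_1=\dots=\lambda_r=\mu$ and $R=0$. Lemma 2.1 also gives $\Pi=J_X$ with equal parts. Hence $W=p(1+\mu J_X)$ is a relabelling of $W^*$, which proves part 1.

The graph $H$ is connected and has girth at least $L\ge g$. Each of its $2$-connected blocks is a necklace or a theta graph, so it is series-parallel and hence $3$-colourable. It contains the odd cycle $C_{m+1}$, so it is $3$-chromatic.

**The machine halts.** Let $H$ be the graph produced by the same choices, and take $A_\pm$ from Lemma 3.1(2). Choose $d_1$ orthonormal step functions of mean zero supported in $I_1$, and $d_2$ such functions supported in $I_2$. Let $S$ be the kernel that acts as $A_++A_-$ on their span and as zero on its orthogonal complement. For small $\zeta>0$, put
$$
W_\zeta=p(1+\nu J+\zeta S),\qquad \nu=\mu+\zeta\|S\|_\infty.
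$$
The difference $W_\zeta-W^*$ is $O(\zeta)$ in $L^\infty$. It is nonpositive between blocks, where $W^*=1$, and nonnegative inside blocks, where $W^*<1$. Thus $W_\zeta$ is a step graphon of edge density $p$.

The operators $1$, $J$ and $S$ have mutually orthogonal ranges. For small $\zeta$, the graphon $W_\zeta$ is therefore close, with
$$
\Pi=J,\qquad \delta=0,\qquad R=\zeta S,\qquad \rho,\eta=O(\zeta),\qquad \tau=\zeta^L\operatorname{tr}S^L.
$$
The partition $X$ is $(I_1,\dots,I_k)$, up to order and null sets, so $R_\pm$ acts as $\zeta A_\pm$. Lemmas 3.1 and 3.2 give
$$
\Phi_G(W_\zeta)\le h_G(\nu)-\tfrac\gamma2\zeta^L\operatorname{tr}S^L+O(\zeta^{L+1}).
$$
For $\ell>L$, we have $T^\ell=1+\nu^\ell J+O(\zeta^{L+1})$ uniformly. Hence each theta graph and each cycle in $H_0$ satisfies $\Phi(W_\zeta)=h(\nu)+O(\zeta^{L+1})$. By (4) and Lemma 3.4(2), $h_{H_0}(\nu)=h_{H_0}(\mu)+O(\zeta^{L+2})$. By Lemma 3.5, joining the components changes $\Phi$ by $O(\zeta^{2L-4})=O(\zeta^{L+1})$. Altogether,
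$$
\Phi_H(W_\zeta)\le\Phi_H(W^*)-c''\zeta^L+O(\zeta^{L+1})
$$
with $c''>0$, where the constants may now depend on $S$. This proves part 2. ∎

*Proof of Corollary 1.2.* Rational step graphons of edge density $p$ are $L^1$-dense among graphons of that density. Hence a violation of either statement in part 1 has a finite witness, and both problems lie in $\Pi_1^0$. They are $\Pi^0_1$-hard by Theorem 1.1, since $t(H,W^*)$ is a computable rational number.

A computable bound on the number of steps would express optimality as a first-order sentence over the reals, which Tarski's theorem decides. A computable bound on the margin would give such a bound on the number of steps, by the weak regularity and counting lemmas (Lovász, 2012), since averaging over a partition preserves the edge density. This proves part 2.

If all true instances had certificates, we could decide optimality by searching for a certificate and a witness in parallel. ZFC verifies every finite witness, so if it is consistent, it proves no false instance. This proves part 3. ∎

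## Appendix A. Related work

Optimality of $W_k$ was proved for $C_5$ by Bennett et al. (2020) and for all odd cycles by Im et al. (2026). Kim (2026) treats several further classes, and shows that, for a fixed nonbipartite $H$, the graphon $W_k$ is optimal for all large $k$ exactly when the girth of $H$ is odd. Theorem 1.1 concerns the opposite regime, in which $k$ is fixed and $H$ varies.

The undecidability theorem of Hatami and Norin (2011) and its weighted version by Blekherman et al. (2022) take a signed combination of graphs as input. The latter also uses cycles and spectra. The complex extremal problems of Grzesik et al. (2020) involve many densities, and arXiv:2612.24918 compares the homomorphism counts of two input structures. In **(P1)**, the input is one graph and the only constraint is the edge density. The closest statement known to us is that of Li and Liu (2026): for hypergraphs of uniformity at least three, it is undecidable whether a fixed construction attains the Turán density. They also derive consequences of the kind in Corollary 1.2. For graphs, Turán densities are determined by the chromatic number, and our theorem shows that undecidability appears when copies are counted above the Turán density.

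The observation that shortest cycles govern small regular perturbations goes back to the local study of Sidorenko's conjecture (Lovász, 2011; Fox and Wei, 2017). The description of quantum strategies by Gram matrices of positive semidefinite matrices, used in Lemma 3.1, comes from Sikora and Varvitsiotis (2017), following Laurent and Piovesan (2015). Undecidability of trace positivity for general noncommutative polynomials is known; see Mehta et al. (2023). Lemma 3.1 supplies the homogeneous two-variable form with nonnegative coefficients that our graphs require.

## Appendix B. Limitations

Our argument needs $p>1/2$. For $p\le1/2$, the minimum is zero unless $H$ is bipartite. We prove nothing about bipartite graphs, for which the constant graphon is now known not always to be optimal (OpenAI, 2026). The graph $H$ depends on $p$, so we do not settle the decidability of the Goodman-type bound of Im et al. (2026), which ranges over all admissible densities at once. Finally, our graphs are very large, and their maximum degree is unbounded.

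## Appendix C. Properties of close graphons

*Proof of Lemma 2.1.* We may assume that $\delta$ is below a small constant depending on $p$, since otherwise any partition works. Put
$$u(x)=k^{-1/2}(\phi_0(x),\dots,\phi_r(x))\in\mathbb R^k,\qquad Q(x,y)=\langle u(x),u(y)\rangle.$$
Then $u$ is bounded, $kQ$ is the orthogonal projection onto the span of $\phi_0,\dots,\phi_r$, and $\|kQ-1-\Pi\|_2\le2\alpha$. Round $Q$ to the nearest value in $\{0,1\}$ to obtain a kernel $S$. By the definition of $\beta$, we have $\|Q-S\|_2=O(\delta)$. Also $\|kQ1-1\|_2\le\alpha$. Hence
$$
z(x):=\|Q(x,\cdot)-S(x,\cdot)\|_2+\Big|\int Q(x,y)\,dy-\frac1k\Big|
$$
satisfies $\|z\|_2=O(\delta)$. Since $S$ is $\{0,1\}$-valued,
$$
\int S(x,y)\,dy=\frac1k+O(z(x)),\qquad |u(x)|^2=k\|Q(x,\cdot)\|_2^2=1+O(z(x)).\tag{6}
$$

We choose points $y_1,\dots,y_k$ in turn, with $z(y_j)=O(\delta)$ and $Q(y_i,y_j)=O(\delta)$ for $i<j$. Write $N_i=\{x:S(y_i,x)=1\}$. By (6), the complement of $N_1\cup\dots\cup N_{j-1}$ has measure at least $1/k-O(\delta)\ge1/(2k)$. The integral of $z(y)^2+\sum_{i<j}Q(y_i,y)^2$ over this complement is $O(\delta^2)$. So a suitable $y_j$ exists.

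The Gram matrix of the $k$ vectors $u(y_j)\in\mathbb R^k$ is $I+O(\delta)$. Therefore $\sum_ju(y_j)u(y_j)^{\mathsf T}=I+O(\delta)$, and
$$
Q(x,y)=\sum_jQ(x,y_j)Q(y,y_j)+O(\delta)
$$
uniformly, including when $x=y$. We have $\|Q(\cdot,y_j)-\mathbf 1_{N_j}\|_2=O(\delta)$. Using (6) on the diagonal, we obtain
$$
\Big\|Q-\sum_j\mathbf 1_{N_j}\otimes\mathbf 1_{N_j}\Big\|_2=O(\delta),\qquad\Big\|1-\sum_j\mathbf 1_{N_j}\Big\|_2=O(\delta).
$$
The second function is integer-valued, so the points that do not lie in exactly one $N_j$ have measure $O(\delta^2)$. Reassigning them gives a partition $X$ with $\|\mathbf 1_{X_j}-\mathbf 1_{N_j}\|_2=O(\delta)$. Then $\|kQ-1-J_X\|_2=O(\delta)$, and $|X_j|=1/k+O(\delta)$ by (6). ∎

Call a symmetric kernel $E$ *negligible* if
$$\|E\|_\infty=O(1),\qquad \|E\|_2=O(\delta),\qquad |\langle E,1\rangle|+|\langle E,J_X\rangle|=O(\delta^2).$$
Put $B_\ell=\sum_{i=0}^r\lambda_i^\ell\,\phi_i\otimes\phi_i$, so that $T^\ell=B_\ell+R^\ell$.

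**Lemma C.1.** *Fix $\ell\ge1$. For close $W$, the following hold.*

1. *If $\ell>L$, then $\|R^\ell\|_2\le\rho\tau$.*
2. *The kernel $E_\ell=B_\ell-1-\nu^\ell\Pi$ satisfies $\|E_\ell\|_2=O(\alpha+\sigma)$ and $|\langle E_\ell,1\rangle|+|\langle E_\ell,\Pi\rangle|=O(\alpha^2+\sigma^2)$.*
3. *The kernels $\Pi-J_X$ and $B_\ell-1-\nu^\ell J_X$ are negligible.*
4. *If $f,f'$ are fixed monomials in $\phi_0,\dots,\phi_r$, then $\|Rf\|_2=O(\delta)$ and $\langle f,Rf'\rangle=O(\delta^2)$.*

*Proof.* (1) We have $\operatorname{tr}R^{2\ell}\le\rho^{2\ell-L}\tau\le\rho^{2\ell-2L}\tau^2$.

(2) Write
$$E_\ell=(\lambda_0^\ell\,\phi_0\otimes\phi_0-1)+\sum_{i=1}^r(\lambda_i^\ell-\nu^\ell)\,\phi_i\otimes\phi_i.$$
The claims follow from (3) and the relations
$$\int\phi_0=1-\frac{\alpha^2}2,\qquad \langle\Pi,1\rangle=\sum_{i=1}^r\langle\phi_i,1\rangle^2\le\alpha^2,\qquad\sum_{i=1}^r(\lambda_i^\ell-\nu^\ell)=O(\sigma^2).$$

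(3) Let $E=\Pi-J_X$. We have $\langle J_X,1\rangle=k\sum_j(|X_j|-1/k)^2=O(\delta^2)$, so $\langle E,1\rangle=O(\delta^2)$. Since $J_X^{\circ2}=(r-1)J_X+r$, we also have $\|J_X\|_2^2=r+O(\delta^2)$. Hence
$$2\langle E,J_X\rangle=\|\Pi\|_2^2-\|J_X\|_2^2-\|E\|_2^2=O(\delta^2).$$
The second kernel is $E_\ell+\nu^\ell E$, and $\langle E_\ell,J_X\rangle=\langle E_\ell,\Pi\rangle+O(\delta^2)$.

(4) For $i\ge1$, the function $\phi_i=\Pi\phi_i$ is within $O(\delta)$ of $J_X\phi_i$ in $L^2$, and $\phi_0$ is within $\alpha$ of $1$. So $f$ is within $O(\delta)$ of a bounded function that is constant on each $X_j$. The projection $P=\phi_0\otimes\phi_0+\Pi$ satisfies $\|P-1-J_X\|_2=O(\delta)$, and $(1+J_X)\mathbf 1_{X_j}=k|X_j|\mathbf 1_{X_j}$. Thus $\|(I-P)f\|_2=O(\delta)$, and likewise for $f'$. Now use $R=(I-P)R(I-P)$. ∎

**Lemma C.2.** *Fix a loopless multigraph. For each edge $e=uv$, let $a_e,b_e=O(1)$ be numbers and let $E_e$ be negligible. Then*
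$$
\int\prod_{e=uv}(a_e+b_eJ_X+E_e)(x_u,x_v)\,dx=\int\prod_{e=uv}(a_e+b_eJ)(x_u,x_v)\,dx+O(\delta^2).
$$

*Proof.* Expand in the $E_e$. Terms with at least two of them are $O(\delta^2)$ by Cauchy–Schwarz.

The term with none is a symmetric polynomial in the part sizes. Its gradient at $(1/k,\dots,1/k)$ is parallel to $(1,\dots,1)$, and the sizes sum to $1$. So this term is within $O(\delta^2)$ of its value at equal sizes.

A term with exactly one $E_e$ has the form $\langle E_e,w\rangle$, where $w$ is constant on each $X_i\times X_j$. Up to $O(\delta)$, this constant equals its value at equal sizes, which depends only on whether $i=j$. Hence $w=a+bJ_X+O(\delta)$ with $a,b=O(1)$, and the term is $O(\delta^2)$. ∎

## Appendix D. Details of the construction

### The trace polynomial

*Proof of Lemma 3.1.* Take the game of Theorem 2.2. Put $\mathcal Z=\mathcal X\cup\mathcal Y$ and fix $z_0\in\mathcal Z$. For variables $Z_{z,a}$, write $Z_z=\sum_aZ_{z,a}$ and
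$$
\mathcal Q=\sum_{x,y,a,b}\pi(x,y)\big(\tfrac34-D(x,y,a,b)\big)Z_{x,a}Z_{y,b}+8|\mathcal Z|\sum_{z}(Z_z-Z_{z_0})^2.
$$

*Step 1: if $\mathcal M$ does not halt, then $\operatorname{tr}\mathcal Q\ge0$ on real positive semidefinite matrices.* Put
$$
u=\|Z_{z_0}\|_2,\qquad w=\sum_z\|Z_z-Z_{z_0}\|_2,\qquad Z=Z_{z_0}+\sum_z|Z_z-Z_{z_0}|,
$$
where $|\cdot|$ is the operator absolute value. Then $Z\succeq Z_z$ for every $z$, and $\|Z\|_2\le u+w$. We may assume $Z\ne0$ and restrict all matrices to the range of $Z$.

For each $z$, the matrices $E_{z,a}=Z^{-1/2}Z_{z,a}Z^{-1/2}$ sum to at most the identity, so they can be increased to a measurement. Let $\psi$ be the vector of entries of $Z/\|Z\|_2$. Then
$$\operatorname{tr}(Z_{x,a}Z_{y,b})=\operatorname{tr}(E_{x,a}ZE_{y,b}Z)=\|Z\|_2^2\,\langle\psi,(E_{x,a}\otimes E_{y,b})\psi\rangle.$$
We also have $\operatorname{tr}(Z_xZ_y)\ge u^2-2uw-w^2$. Theorem 2.2(1) and Cauchy–Schwarz now give
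$$
\operatorname{tr}\mathcal Q\ge\tfrac34(u^2-2uw-w^2)-\tfrac12(u+w)^2+8w^2=\tfrac14(u-5w)^2+\tfrac12w^2\ge0.
$$

*Step 2: two variables and nonnegative coefficients.* Write $A=A_+$ and $B=A_-$. Choose $n\ge\max(g,|\mathcal Z||\mathcal A|)$, and label the pairs $(z,a)$ by distinct indices $i\in\{1,\dots,n\}$. For a binary form $q(x,y)=\sum_jq_jx^jy^{2n-j}$, put
$$[q]=\sum_{j=0}^{2n}q_jA^jBA^{2n-j}.$$
Let $t_0=1$ and $t_i=-(i+1)$ for $1\le i\le n$. Define
$$
f(x,y)=\prod_{i=1}^n(y-t_ix)(x-t_iy),\qquad f_i(x,y)=c_i\,\frac{x\,f(x,y)}{y-t_ix}.
$$
The form $f$ is symmetric, all its coefficients are positive, and it vanishes at the $2n$ points $(t_0,t_j)$ and $(t_j,t_0)$. The form $f_i$ vanishes at all of these except $(t_0,t_i)$. We choose the rational $c_i$ so that $f_i(t_0,t_i)=1$.

Substitute $Z_i=[f_i][f_i]^{\mathsf T}$ into $\mathcal Q$, where transposition reverses words. The result is a linear combination of products of four words $A^jBA^{2n-j}$. Every such product occurs in $[f]^4$ with a positive coefficient. So, for a computable integer $M\ge0$, the polynomial
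$$F_0=\mathcal Q+M[f]^4$$
has nonnegative coefficients. It is homogeneous of degree $L=4(2n+1)$. Set
$$
\gamma=\frac1{8(n+1)(2n+1)^L},\qquad F=\operatorname{tr}F_0+\gamma\operatorname{tr}(A+B)^L.
$$
For symmetric matrices $A,B$, each $Z_i$ is positive semidefinite and $[f]$ is symmetric. Step 1 thus proves part 1 for matrices. It extends to Hilbert–Schmidt operators by finite-rank approximation.

*Step 3: the halting case.* Take the $d\times d$ projections $E_i$ of Theorem 2.2(2), with $E_i=0$ for unused indices. Use block matrices with blocks indexed by $0,\dots,n$. Let $A=\operatorname{diag}(t_0I,\dots,t_nI)$. Let $B_{0i}=B_{i0}=E_i$ for $i\ge1$, with all other blocks zero. These matrices have the required form on $\mathbb R^d\oplus\mathbb R^{nd}$.

The $(i,j)$ block of $[q]$ is $q(t_i,t_j)B_{ij}$. Hence $[f]=0$, and $Z_i$ equals $E_i$ in block $(0,0)$ and vanishes elsewhere. It follows that $\operatorname{tr}F_0=\frac34d-d=-d/4$. Since $\|A+B\|_{\rm op}\le2n+1$, we have $0<\gamma\operatorname{tr}(A+B)^L\le d/8$. This proves part 2. ∎

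### Necklaces

*Proof of Lemma 3.2.* Fix $s$ and $n$, and write $\mathcal E=\delta^2+(\rho+|\eta|)\tau$. Integrate out the interiors of the long paths. By Lemma C.1(1),
$$
t(G_{s,n},T)=\int\prod_{i=1}^L\Big((B_1+R)\circ B_{\ell_{s_i}}^{\circ n}\Big)(x_i,x_{i+1})\,dx+O(\rho\tau),
$$
where $x_{L+1}=x_1$. Expand according to the set $S$ of edges of $C_L$ on which $R$ is chosen.

*The empty set.* By Lemmas C.1(3) and C.2, this term is $t(G_{s,n},1+\nu J)+O(\delta^2)$.

*Proper nonempty sets.* Expand every $B_\ell$ in eigenfunctions. The integrand becomes a sum of boundedly many terms, with bounded coefficients, of the form
$$\prod_if_i(x_i)\prod_{\{i,i+1\}\in S}R(x_i,x_{i+1}),$$
where the $f_i$ are monomials in $\phi_0,\dots,\phi_r$. Each integral factors over the maximal paths of $S$ and the remaining vertices. A path with one edge gives $\langle f,Rf'\rangle$. A longer path gives $\langle Rf,URf'\rangle$ for an operator $U$ of norm $O(1)$. Both are $O(\delta^2)$ by Lemma C.1(4), and the other factors are $O(1)$.

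*The full set.* This term is $\operatorname{tr}\prod_i(R\circ B_{\ell_{s_i}}^{\circ n})$. Each of $B_\ell^{\circ n}$ and $(1+\nu^\ell J_X)^{\circ n}$ is a sum of boundedly many kernels $f\otimes f'$ with $f,f'$ bounded. Their pointwise products with $R$ therefore have operator norm $O(\rho)$ and Hilbert–Schmidt norm $O(1)$. These two products differ by $O(\delta)$ in Hilbert–Schmidt norm. Replacing one by the other, factor by factor, changes the trace by
$$O(\delta\rho^{L-2})=O(\delta^2+\rho^{2L-4})=O(\mathcal E).$$
Moreover,
$$
R\circ(1+\nu^\ell J_X)^{\circ n}=(1+r\nu^\ell)^nR_++(1-\nu^\ell)^nR_-.
$$
Passing to the diagonal blocks does not increase Schatten norms, so $R_+$ and $R_-$ have Schatten $L$-norm at most $2\tau^{1/L}$. By Hölder's inequality for these norms, replacing $\nu$ by $\mu$ in the trace costs $O(|\eta|\tau)$.

Put
$$
b_+=1+r\mu^{L+2},\quad b_-=1-\mu^{L+1},\quad \epsilon_+=\Big(\frac{1-\mu^{L+2}}{b_+}\Big)^n,\quad\epsilon_-=\Big(\frac{1+r\mu^{L+1}}{b_-}\Big)^n.
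$$
Both fractions lie in $(0,1)$, since $L$ is even and $\mu<0$. We have shown that
$$
t(G_{s,n},T)=t(G_{s,n},1+\nu J)+\Big(\prod_ib_{s_i}^n\Big)\operatorname{tr}\prod_i(R_{s_i}+\epsilon_{s_i}R_{-s_i})+O(\mathcal E).
$$
By (1), both densities are bounded below for close $W$. Their difference is $O(\tau+\delta^2)$, and its square is $O(\mathcal E)$. Taking logarithms gives
$$
\Phi_{G_{s,n}}(W)=h_{G_{s,n}}(\nu)+\kappa_s\operatorname{tr}\prod_i(R_{s_i}+\epsilon_{s_i}R_{-s_i})+O(\mathcal E),
$$
where $\kappa_s=\prod_ib_{s_i}^n/t(G_{s,n},1+\mu J)$ is a positive rational.

The trace here differs from $\operatorname{tr}\prod_iR_{s_i}$ by at most $4^L\max(\epsilon_+,\epsilon_-)\tau$. Choose $n$ such that $4^L\max(\epsilon_+,\epsilon_-)\sum_sa_s\le\gamma/2$, and take $G=\sum_s(a_s/\kappa_s)G_{s,n}$. ∎

### Theta graphs

*Proof of Lemma 3.3.* Write $O_p$ when the constant depends only on $p$. Put $d_j=\iint(\Pi^{\circ j}-J^{\circ j})$. Then $0\le d_1\le\alpha^2$ and $d_2=0$. Lemmas C.1(3) and C.2 give $d_3,d_4=O_p(\delta^2)$. Expanding $(z+1)^2(z-r)^2$, which vanishes at both values of $J$, gives
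$$
\beta^2=d_4-2(r-1)d_3+O_p(\alpha^2).\tag{7}
$$

Let $\Theta_{n,\ell}$ consist of $n$ paths of length $\ell>L$. By Lemma C.1(1) and (2),
$$
t(\Theta_{n,\ell},T)=\iint(1+\nu^\ell\Pi)^{\circ n}+n\big\langle(1+\nu^\ell\Pi)^{\circ(n-1)},E_\ell\big\rangle+O(\alpha^2+\sigma^2+\rho\tau).
$$
Polynomial division by $(z+1)(z-r)$ shows that $(1+\nu^\ell\Pi)^{\circ(n-1)}$ is within $O(\beta)$ in $L^2$ of a kernel $a+b\Pi$ with $a,b=O(1)$. So the inner product is $O((\alpha+\sigma)\delta)$. With $\mathcal E=(\alpha+\sigma)\delta+|\eta|\delta^2+\rho\tau$, we obtain, for $n\in\{3,4\}$,
$$
t(\Theta_{n,\ell},T)=t(\Theta_{n,\ell},1+\nu J)+\sum_{j=3}^n\binom nj\mu^{j\ell}d_j+O(\mathcal E).\tag{8}
$$

Take $\ell$ even and put $\omega=\mu^\ell>0$. Let $A_4=t(\Theta_{4,\ell},1+\mu J)$ and $A_3=t(\Theta_{3,\ell+1},1+\mu J)$. Both are $O_p(1)$, and both are at least $1$ by Jensen's inequality. Define
$$
z_4=\frac{4\omega^3d_3+\omega^4d_4}{A_4},\qquad z_3=\frac{\mu^3\omega^3d_3}{A_3},\qquad w_4=\frac{A_4}{\omega^4},\qquad w_3=\frac{A_3\,(4/\omega+2r-2)}{|\mu|^3\omega^3}.
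$$
The weights $w_3,w_4$ are positive rationals, and
$$w_4z_4+w_3z_3=d_4-2(r-1)d_3.$$
We have $z_j=O_p(\omega^3\delta^2)$, $w_j=O_p(\omega^{-4})$ and $\delta=O_p(1)$. Hence $w_4z_4^2+w_3z_3^2=O_p(\omega^2\delta^2)$. Fix $\ell$ so large that $|z_j|\le1/2$ and this sum is at most $(\alpha^2+\beta^2+\sigma^2)/4$.

Let $\Theta=w_4\Theta_{4,\ell}+w_3\Theta_{3,\ell+1}$. Use (8), then $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, and then (7):
$$
\Phi_\Theta(W)-h_\Theta(\nu)=\sum_{j=3}^4w_j\log(1+z_j)+O(\mathcal E)\ge\tfrac34\beta^2-O(\alpha^2+\sigma^2+\mathcal E).
$$
For small $|\eta|$, the term $O(\mathcal E)$ is at most $\beta^2/4+O(\alpha^2+\sigma^2+\rho\tau)$, by the inequality of arithmetic and geometric means. ∎

### Cycles

*Proof of Lemma 3.4.* Choose a rational $x_1\in(\mu,x_0)$, with $x_0$ as in (2), and put
$$
P(x)=(x-\mu)^{N-1}(x-x_1)=\sum_{j=0}^Nb_jx^j.
$$
The roots of $P$ are negative, so every $b_j$ is positive. Also $P>0$ on $[x_0,\theta]$. Below, $m$ is even and large. Every convergence as $m\to\infty$ has an explicit exponential rate, so a suitable $m$ is computable.

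*Choice of weights.* The functions $u_j(x)=x^j/(1+rx^{m+j})$ converge to $x^j$ in $C^N[-\theta,\theta]$. Hence the rational matrix $(u_j^{(i)}(\mu))_{0\le i,j\le N-2}$ converges to an invertible triangular matrix. By adjusting $b_0,\dots,b_{N-2}$, we obtain positive rationals $b_j'\to b_j$ such that $P_m=\sum_{j=0}^Nb_j'u_j$ vanishes to order at least $N-1$ at $\mu$. By Taylor's theorem,
$$P_m(x)=(x-\mu)^{N-1}q_m(x),\qquad q_m(x)\to x-x_1\ \text{ uniformly on }[-\theta,\theta].$$
Put $w_j=mb_j'/(m+j)$, $\Lambda=\sum_jw_jC_{m+j}$ and $h=h_\Lambda$. The factors $m/(m+j)$ tend to $1$ at the explicit rate $O(1/m)$, so $w_j\to b_j$. We have
$$
h(x)=\sum_jw_j\log(1+rx^{m+j}),\qquad h'(x)=rm\,x^{m-1}(x-\mu)^{N-1}q_m(x).
$$
This proves part 2. Part 3 follows from the invertibility of the same matrix, because $h_{C_{m+j}}'(x)=r(m+j)x^{m-1}u_j(x)$ and $\mu\ne0$.

*A one-variable bound.* We claim that, for large $m$,
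$$
h(x)-h(\mu)\ge c(x-\mu)^N\qquad\text{on }[-\theta,0].\tag{9}
$$
Put $\zeta=(x_1-\mu)/3$. On $[-\theta,\mu+2\zeta]$ we have $q_m\le-\zeta/2$ and $x^{m-1}<0$. There $h'$ has the sign of $x-\mu$ and $|h'|\ge c|x-\mu|^{N-1}$, so (9) holds on this interval. Moreover,
$$h(\mu+2\zeta)-h(\mu)\ge h(\mu+\zeta)-h(\mu)\ge c_1m(|\mu|-\zeta)^{m-1},$$
whereas $|h'|\le C_1m(|\mu|-2\zeta)^{m-1}$ on $[\mu+2\zeta,0]$. Here $c_1,C_1$ do not depend on $m$. For large $m$, the difference $h-h(\mu)$ is therefore bounded below by a positive constant on $[\mu+2\zeta,0]$. This proves (9).

*The bound for graphons.* Let $S_j=\sum_{i=1}^r\lambda_i^{m+j}$. Then
$$
\Phi_\Lambda(W)=\sum_jw_j\log\big(\lambda_0^{m+j}+S_j+\operatorname{tr}R^{m+j}\big),\qquad |S_j|+|\operatorname{tr}R^{m+j}|\le\theta^m.
$$
Assume $r\theta^m\le1/2$. By (3), replacing $\lambda_0$ by $1$ lowers this sum by at least $c\alpha^2$.

Next, remove the traces of $R$. By the mean value theorem, this lowers the sum by
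$$\operatorname{tr}\Big(R^m\sum_jw_j\omega_jR^j\Big)$$
for some numbers $\omega_j$ with $|1/\omega_j-1|\le\theta^m$. As $m\to\infty$, the polynomial $\sum_jw_j\omega_jx^j$ converges to $P$, uniformly in $W$. For large $m$, it is bounded below by a positive constant on $[x_0,\theta]$. By (2), the trace is at least $c\operatorname{tr}R^m\ge c\rho^m$.

Finally, $1+S_j$ is the mean of the $r$ numbers $1+r\lambda_i^{m+j}\in[1/2,3/2]$. Apply concavity of the logarithm for every $j$, and strong concavity for $j=0$. Together with (9), this gives
$$
\sum_jw_j\log(1+S_j)\ge h(\mu)+c\sum_{i=1}^r(\lambda_i-\mu)^N+c\sum_{i,i'=1}^r(\lambda_i^m-\lambda_{i'}^m)^2.
$$
The first sum on the right is at least $r\eta^N$. If $\lambda_r\le\mu/2$, the second sum is at least $c\sigma^2$. Otherwise, the first sum is at least $(\mu/2)^N\ge(\mu/2)^N\sigma^2$, since $\sigma\le1$. This proves part 1. ∎

### Joining the components

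*Proof of Lemma 3.5.* Let the components of $H_0$ be $H^1,\dots,H^q$, with $q\ge2$. Let $f_i(x)$ be the density of $H^i$ in $T$ with its root fixed at $x$. Put
$$\bar f_i=\int f_i=t(H^i,T),\qquad\xi=\max_i\|f_i-\bar f_i\|_2.$$
Clearly $\xi=O(1)$. No constant below depends on $K$.

*The bound on $\xi$.* Let $W$ be close. Replacing $T^\ell$ by $B_\ell$ on the long paths changes $f_i$ by $O(\rho\tau)=O(\rho^{L-2})$ in $L^2$. For a necklace, expand as in the proof of Lemma 3.2. For a theta graph, only the first of the following cases occurs.

- In the term without $R$, replace each $B_\ell$ by $1+\nu^\ell J_X$, at a cost of $O(\delta)$ in $L^2$. The resulting function is constant up to $O(\delta)$, by symmetry and the bound on the part sizes.
- If $S$ is proper and nonempty, some maximal path of $S$ has an end other than the root. Integrating out that end produces a factor $Rf$, whose $L^2$ norm is $O(\delta)$. All other factors are bounded.
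- If $S$ is the full set, the term is the diagonal of a product of $L$ bounded kernels, each of operator norm $O(\rho)$. It is therefore $O(\rho^{L-2})$ uniformly.

Thus $\xi=O(\delta+\rho^{L-2})$.

*Overlap with the top eigenfunction.* Now let $W$ be arbitrary. Put $a=\int\phi_0$, which lies in $[1/2,1]$ because $0\le\phi_0\le2$ and $\|\phi_0\|_2=1$. With respect to the probability measure $\phi_0\,dx/a$, the graphon $W$ has edge density $p\lambda_0/a^2\ge p$. Apply (1) with this measure, and bound $\phi_0$ by $2$ at every vertex except the root. This gives $A_i:=\langle f_i,\phi_0\rangle\ge c$. Also
$$A_i=\bar f_i\,(1-\alpha^2/2)+\langle f_i-\bar f_i,\phi_0-1\rangle.$$
Hence $\log A_i=\Phi_{H^i}(W)+O(\alpha^2+\alpha\xi)$.

*The joined graph.* The component of $f_i$ orthogonal to $\phi_0$ has norm $O(\alpha+\xi)$. We may therefore write
$$T^Kf_i=\lambda_0^KA_i(\phi_0+u_i),\qquad u_i\perp\phi_0,\qquad\|u_i\|_\infty=O\big(\theta^K(\alpha+\xi)\big).$$
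We have $\int\phi_0^{q-1}u_i=\int(\phi_0^{q-1}-\phi_0)u_i$ and $\|\phi_0^{q-1}-\phi_0\|_2=O(\alpha)$. Consequently,
$$
t(H_K,T)=\int\prod_iT^Kf_i=\lambda_0^{qK}\Big(\prod_iA_i\Big)\Big(\int\phi_0^q+O\big(\theta^K(\alpha+\xi)^2\big)\Big).
$$
Since $\int\phi_0^q\ge1$, for large $K$ we obtain
$$
\Phi_{H_K}(W)-\Phi_{H_0}(W)=qK\log\lambda_0+\log\int\phi_0^q+O(\alpha^2+\alpha\xi+\theta^K\xi^2).
$$
By (3), the right side is at least $cK\alpha^2-C'(\alpha^2+\alpha\xi+\theta^K\xi^2)$. For large $K$, completing the square in $\alpha$ bounds this below by $-C\xi^2/K$. If $\alpha=0$, then $\lambda_0=1$ and $\phi_0=1$, so the right side is $O(\theta^K\xi^2)$. This gives the upper bound. ∎
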